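\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\what}{\widehat{w}}
\newcommand{\wtilde}{\widetilde{w}}
\newcommand{\ebar}{\bar{\epsilon}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rgrad}{grad}
\DeclareMathOperator{\Retr}{Retr}

\title{A Short Convergence Proof for Distributed Riemannian Optimization with Lazy Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
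We give a short proof of the convergence theorem of Tian et al.\ for LARPG, a distributed Riemannian method that combines elimination of private variables with lazy communication. The proof undoes the elimination: in a suitable metric, the private and shared updates together form \emph{one inexact gradient step} on the full objective. Completing a square and summing over the iterations then gives the $O(1/K)$ rate. No reduced model, Lyapunov function, or conversion from reduced to full gradients is needed. The argument uses the original assumptions, covers all of the original parameter choices, and removes the squared condition number from the original bound.
\end{abstract}

\section{Introduction}

In collaborative geometric estimation, a team of agents fits a common model, such as a map, to measurements that also depend on each agent's own poses. The poses should stay with their owners, and the model is often too large to be uploaded in every round of an iterative solver.

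The Lazily Aggregated Reduced Preconditioned Gradient (LARPG) method of Tian et al.~\cite{Tian22} addresses both needs. Each agent eliminates its private variables from a quadratic model, and resends a block of the resulting \emph{reduced gradient} only when the server's copy has become too inaccurate. The main theorem of \cite{Tian22} states that the smallest squared gradient norm over $K$ iterations is $O(1/K)$.

The original proof has four stages. It derives a reduced quadratic model and estimates that model at the lazy step. It then tunes a Lyapunov function with one weight for each remembered iteration. Finally, it recovers the full gradient from the reduced one through a bound on the off-diagonal block of the Hessian approximation.

\textbf{Contributions.}
We replace these stages by a change of metric. Substituting the inverse of the scaled preconditioner for the Schur complement in the Hessian approximation gives an operator $H$ for which the entire step $s$ satisfies
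\[
Hs=-\rgrad f+(0,e),
\]
where $e$ is the error due to lazy communication. Completing the square in this metric produces the full gradient directly, and the errors are absorbed when the resulting inequalities are added. This proves the theorem with a smaller constant (Theorem~\ref{thm:main}). A few more lines extend it to larger stepsizes (Corollary~\ref{cor:large}), up to a boundary at which convergence can fail (Example~\ref{ex:sharp}).

\subsection*{Preliminaries on Riemannian Optimization}
We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Riemannian inner product and norm, and give product manifolds the product metric. The adjoint of a linear map $C$ is $C^\top$. For a self-adjoint $Q\succ0$, we set $\inner{a}{b}_Q\triangleq\inner{a}{Qb}$, and use $\norm{\cdot}_Q$ for both the associated norm and the operator norm it induces. A retraction is a smooth map $(x,u)\mapsto\Retr_x(u)$ from the tangent bundle to the manifold such that $\Retr_x(0)=x$ and the differential of $\Retr_x$ at $0$ is the identity. Lastly, $[K]\triangleq\{1,\dots,K\}$.

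\section{Related Work}

Chen et al.~\cite{Chen18} introduce lazily aggregated gradients in Euclidean space, together with the Lyapunov technique that \cite{Tian22} adapts. Richt\'arik et al.~\cite{Richtarik22} obtain a simpler theory of lazy aggregation through three point compressors. Their analysis is Euclidean, uses a different trigger and a Lipschitz condition on the local gradients, and involves neither elimination nor a changing preconditioner. More recently, Li et al.~\cite{Li26} study cached updates for rotation averaging, using a different algorithm and a contraction hypothesis. We know of no proof of the LARPG theorem besides the one in \cite{Tian22}.

The tools in our proof have earlier sources. Viewing the Schur complement trick as a preconditioner for the full system is familiar in numerical linear algebra, and Agarwal et al.~\cite{Agarwal10} develop this view for bundle adjustment. Completing the square is the usual way to analyze an inexact gradient step~\cite{Chen18,Li21}, and \cite{Tian22} does so in the reduced variables. Absorbing delayed errors by exchanging the order of summation is also standard; see \cite{Jiang26} for a recent instance. Our contribution is to apply the first idea to the lazy iteration, after which the other two suffice.

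\section{Collaborative Geometric Estimation}

Agent $i\in[N]$ owns a private variable $x_i$ in a Riemannian manifold $\Xcal_i$. The shared variable $y=(y_1,\dots,y_m)$ lies in a product $\Ycal$ of $m$ Riemannian manifolds. Let $x=(x_1,\dots,x_N)\in\Xcal\triangleq\prod_i\Xcal_i$.

\begin{problem}[Collaborative Geometric Estimation]
\label{prob}
Given differentiable costs $f_i:\Xcal_i\times\Ycal\to\Real$, solve
\begin{equation}
\min_{x\in\Xcal,\;y\in\Ycal}\quad f(x,y)\triangleq\sum_{i=1}^N f_i(x_i,y).
\end{equation}
\end{problem}

As in \cite{Tian22}, the optimal value $f^\star\triangleq\inf f$ is taken to be finite. We do not need it to be attained.

\section{The LARPG Algorithm}
\label{sec:algorithm}

This section recalls the method of \cite{Tian22}. A superscript $k=0,1,\dots$ marks the iteration, and is dropped when only one iteration is involved. In particular, $f^k\triangleq f(x^k,y^k)$ and $g^k=(g^k_x,g^k_y)\triangleq\rgrad f(x^k,y^k)$.

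\subsection{Eliminating the Private Variables}
Agent $i$ computes its gradient $(g_{ix},g_{iy})$ and a symmetric positive definite Hessian approximation with diagonal blocks $A_i,B_i$ and upper right block $C_i$. These assemble into
\begin{equation}
M=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix},
\end{equation}
where $A=\Diag(A_1,\dots,A_N)$, $B=\sum_iB_i$, and $C^\top=[C_1^\top\cdots C_N^\top]$. The agent's reduced gradient is $w_i\triangleq g_{iy}-C_i^\top A_i^{-1}g_{ix}$. The global reduced gradient and the Schur complement are
\begin{align}
w&\triangleq\textstyle\sum_iw_i=g_y-C^\top A^{-1}g_x,\label{eq:w}\\
S&\triangleq B-C^\top A^{-1}C.\label{eq:S}
\end{align}

\subsection{Lazy Communication}
The server maintains a symmetric positive definite preconditioner $P^k=\Diag(P^k_1,\dots,P^k_m)$. In \cite{Tian22} it is the inverse of a lazily refreshed block diagonal of $S^k$, but its construction plays no role here. We abbreviate $\norm{\cdot}_{P^k}$ to $\norm{\cdot}_k$.

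In place of $w^k$, the server uses $\what^k\triangleq\sum_i\what^k_i$, defined as follows. Fix a memory length $\bar d\ge1$ and weights $\epsilon_1,\dots,\epsilon_{\bar d}\ge0$, and let
\begin{equation}
R^k\triangleq\sum_{d=1}^{\bar d}\epsilon_d\norm{\what^{k-d}}_{k-d}^2,
\qquad
\ebar\triangleq\sum_{d=1}^{\bar d}\epsilon_d.
\label{eq:R}
\end{equation}
Let $\wtilde^k_{i,l}$ be agent $i$'s latest upload of block $l$, transported to the current tangent space. Then
\begin{equation}
\what^k_{i,l}\triangleq
\begin{cases}
w^k_{i,l},&\text{if }\norm{w^k_{i,l}-\wtilde^k_{i,l}}^2_{P^k_l}>\dfrac{R^k}{mN^2},\\[4pt]
\wtilde^k_{i,l},&\text{otherwise.}
\end{cases}
\label{eq:trigger}
\end{equation}
All blocks are uploaded at $k=0$, and terms of \eqref{eq:R} with a negative index are zero. Remark~\ref{rem:init} covers other initial histories.

\subsection{The Complete Update}
With a stepsize $\gamma>0$, the server and the agents compute
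\begin{equation}
v=-\gamma P\what,\qquad u=-A^{-1}(g_x+Cv),
\label{eq:step}
\end{equation}
and move to $x^{k+1}=\Retr_{x^k}(u^k)$ and $y^{k+1}=\Retr_{y^k}(v^k)$. We denote the full step by $s\triangleq(u,v)$ and the communication error by $e\triangleq w-\what$.

\section{Convergence Analysis}
\label{sec:convergence}

We work under the hypotheses of \cite[Assumption~1]{Tian22}, the first of which originates in \cite{Boumal19}.

\begin{assumption}
\label{as}
For some constants $L>\mu\ge c_g>0$ and $\mu_p,\sigma_p>0$, every iteration $k$ has the following properties.
\begin{enumerate}
\item[A1] For each tangent vector $\xi$ at $(x^k,y^k)$,
\[
\big|f(\Retr_{(x^k,y^k)}(\xi))-f^k-\inner{g^k}{\xi}\big|\le\tfrac{c_g}{2}\norm{\xi}^2,
\]
where the retraction acts on each factor separately.
\item[A2] $\mu I\preceq M^k\preceq LI$.
\item[A3] $P^k\succeq\mu_pI$ and $\norm{S^kP^k}_{P^k}\le\sigma_p$.
\end{enumerate}
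\end{assumption}

An exact Newton-type step $-M^{-1}g$ would have $v=-S^{-1}w$, whereas \eqref{eq:step} uses $\gamma P$ in the role of $S^{-1}$. We therefore alter $M$ so that its Schur complement becomes $(\gamma P)^{-1}$:
\begin{equation}
H\triangleq M+\begin{bmatrix}0&0\\0&(\gamma P)^{-1}-S\end{bmatrix}.
\label{eq:H}
\end{equation}
The appendix shows that $s$ is an inexact gradient step in the metric $H$, and deduces the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as} hold, and set $\Lambda\triangleq L+1/(\gamma\mu_p)$. For all parameters with
\begin{equation}
\gamma\sigma_p+\ebar\le1,
\label{eq:condition}
\end{equation}
and all $K\ge1$, LARPG satisfies
\begin{equation}
\sum_{k=0}^{K}\norm{g^k}^2\le2\Lambda\,(f^0-f^\star).
\label{eq:main}
\end{equation}
In particular, $\min_{k\in[K]}\norm{\rgrad f(x^k,y^k)}^2=O(1/K)$.
\end{theorem}

\begin{remark}[Relation to \cite{Tian22}]
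\label{rem:relation}
Theorem~1 of \cite{Tian22} is proved there for $0<\gamma<1/\sigma_p$ and thresholds admitting Lyapunov weights with
\begin{gather*}
\beta_1=\gamma(1-\gamma\sigma_p)/2,\qquad\beta_{\bar d}>\gamma\epsilon_{\bar d}/2,\\
\beta_d-\beta_{d+1}>\gamma\epsilon_d/2\quad(1\le d<\bar d).
\end{gather*}
Adding the inequalities gives $\beta_1>\gamma\ebar/2$, which is \eqref{eq:condition} with strict inequality. Hence Theorem~\ref{thm:main} contains that result. Moreover, the coefficient of the initial gap in \cite{Tian22} is
\[
\big[1+(1+L/\mu)^2\big]\max\{2L,\,2/(\gamma\mu_p)\}.
\]
Our coefficient $2\Lambda$ is at most twice the second factor and does not involve $\mu$.
\end{remark}

The same computation also handles larger stepsizes. This extension and the example after it are not needed for Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:large}
Let Assumption~\ref{as} hold. Suppose that \eqref{eq:condition} fails but
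\begin{equation}
\gamma\sigma_p+2\sqrt{\ebar}<2.
\label{eq:large}
\end{equation}
Then \eqref{eq:main} holds with its right side divided by
$\theta\triangleq(2-2\sqrt{\ebar}-\gamma\sigma_p)/(1-\sqrt{\ebar})^2>0$.
\end{corollary}

\begin{example}[Failure at the boundary]
\label{ex:sharp}
Take $N=m=\bar d=1$, $\Xcal=\Ycal=\Real$, and $f(x,y)=\exp(y)$, with identity transporters. Choose a smooth $b$ on $(0,\infty)$ with $b(z)>z/2$ everywhere and $b(z)=1$ for $z\le1$. Writing $z=\exp(y)$, use the retractions $\Retr_x(u)=x+u$ and
\[
\Retr_y(v)=\log\big(z+zv+b(z)v^2/2\big).
\]
The quadratic is positive because $b(z)>z/2$. Let $M=I$, so that $S=P=1$ and $w=z$. As long as $z\le1$, Assumption~\ref{as} holds with $c_g=\mu=\mu_p=\sigma_p=1$ and $L=2$.

Now let $0<\gamma\le2$ and $\gamma+2\sqrt{\epsilon_1}\ge2$, write $z_k=\exp(y^k)$, and start from $z_0=1/2$. We claim that $\what^k=1/2$ and $z_k\in[\gamma/4,1/2]$ for all $k$. This is true for $k=0$. If it is true for $k$, then $v^k=-\gamma/2$ and
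\[
z_{k+1}=\big(1-\tfrac\gamma2\big)z_k+\tfrac\gamma2\cdot\tfrac\gamma4\in\big[\tfrac\gamma4,\tfrac12\big].
\]
Thus $|z_{k+1}-1/2|^2\le(1-\gamma/2)^2/4\le\epsilon_1/4=R^{k+1}$, so nothing is uploaded and the claim holds for $k+1$. The gradient norm therefore never falls below $\gamma/4$. So for general retractions, convergence can fail as soon as equality is reached in \eqref{eq:large}.
\end{example}

\section{Conclusion}
LARPG is an inexact gradient method on the full problem in the metric \eqref{eq:H}. From this viewpoint, its convergence theorem follows from one completed square and one summation. The trigger enters only through a bound on the total squared error, \eqref{eq:budget} below, so any other communication rule that respects this bound inherits the same guarantee.

\clearpage
\onecolumn
\appendices
\section{Proofs}

\subsection{The Update as an Inexact Gradient Step}

\begin{lemma}[Change of metric]
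\label{lem:metric}
Under Assumption~\ref{as}, for every $\gamma>0$ we have $0\prec H\preceq\Lambda I$ and $g+Hs=(0,e)$. Moreover, every tangent vector $(p,q)$ satisfies
\begin{equation}
\norm{(p,q)}^2_{H^{-1}}=\norm{p}^2_{A^{-1}}+\gamma\norm{q-C^\top A^{-1}p}^2_P.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Multiplying out and using \eqref{eq:S} and \eqref{eq:H} shows that
\[
M=U^\top\begin{bmatrix}A&0\\0&S\end{bmatrix}U,\qquad
H=U^\top\begin{bmatrix}A&0\\0&(\gamma P)^{-1}\end{bmatrix}U,\qquad\text{where }
U\triangleq\begin{bmatrix}I&A^{-1}C\\0&I\end{bmatrix}.
\]
Since $M\succ0$, we get $A,S\succ0$ and then $H\succ0$. By \eqref{eq:H}, (A2) and (A3), $H\preceq M+\Diag(0,(\gamma P)^{-1})\preceq\Lambda I$. Inverting the factorization of $H$ gives \eqref{eq:dual}, because $U^{-\top}(p,q)=(p,\,q-C^\top A^{-1}p)$. Finally, \eqref{eq:step} says that $Us=-(A^{-1}g_x,\gamma P\what)$, so $Hs=-U^\top(g_x,\what)$, while \eqref{eq:w} says that $g=U^\top(g_x,w)$. Hence $g+Hs=U^\top(0,e)=(0,e)$.
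\end{proof}

\subsection{Convergence Proof for LARPG}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider iteration $k$. By Cauchy--Schwarz and (A3), $\inner{v}{Sv}=\gamma^2\inner{\what}{SP\what}_P\le\gamma^2\sigma_p\norm{\what}_P^2$. Since $\inner{v}{(\gamma P)^{-1}v}=\gamma\norm{\what}_P^2$, definition \eqref{eq:H} gives $\norm{s}_M^2\le\norm{s}_H^2-\gamma(1-\gamma\sigma_p)\norm{\what}^2_P$. We now use (A1) with $c_gI\preceq M$, complete the square, and apply Lemma~\ref{lem:metric}:
\begin{align}
2(f^{k+1}-f^k)
&\le2\inner{g}{s}+\norm{s}_M^2\nonumber\\
&\le\norm{g+Hs}^2_{H^{-1}}-\norm{g}^2_{H^{-1}}-\gamma(1-\gamma\sigma_p)\norm{\what}_P^2\nonumber\\
&=\gamma\norm{e}_P^2-\norm{g}^2_{H^{-1}}-\gamma(1-\gamma\sigma_p)\norm{\what}_P^2.
\label{eq:onestep}
\end{align}

By \eqref{eq:trigger}, block $l$ of $w_i^k-\what_i^k$ has squared $P^k_l$-norm at most $R^k/(mN^2)$. Adding the $m$ blocks gives $\norm{w_i^k-\what_i^k}_k\le\sqrt{R^k}/N$, and the triangle inequality over the $N$ agents gives $\norm{e^k}_k^2\le R^k$. Each $\norm{\what^j}_j^2$ appears in $R^0+\dots+R^K$ with total weight at most $\ebar$, so
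\begin{equation}
\sum_{k=0}^K\norm{e^k}_k^2\le\ebar\,W,\qquad\text{where } W\triangleq\sum_{k=0}^K\norm{\what^k}_k^2.
\label{eq:budget}
\end{equation}
Summing \eqref{eq:onestep} over $k=0,\dots,K$ and using $f^{K+1}\ge f^\star$ therefore yields
\begin{equation}
G\triangleq\sum_{k=0}^K\norm{g^k}^2_{(H^k)^{-1}}\le2(f^0-f^\star)+\gamma(\gamma\sigma_p+\ebar-1)\,W.
\label{eq:sum}
\end{equation}
The last term is nonpositive by \eqref{eq:condition}, and $H^k\preceq\Lambda I$ gives $\sum_{k=0}^K\norm{g^k}^2\le\Lambda G$. This proves \eqref{eq:main}, and hence $\min_{k\in[K]}\norm{g^k}^2\le2\Lambda(f^0-f^\star)/K$.
\end{proof}

\begin{remark}[Initialization]
\label{rem:init}
If the terms of \eqref{eq:R} with negative index are given arbitrary nonnegative values, the right side of \eqref{eq:budget} grows by at most $\ebar$ times their sum. This amount is independent of $K$, so the rate is unaffected. Also, the initial gap in \cite{Tian22} is $f^1+\beta_1\norm{\what^0}_0^2-f^\star$. To obtain that form, sum \eqref{eq:onestep} from $k=1$ instead. The same steps give $\sum_{k=1}^K\norm{g^k}^2\le2\Lambda\big(f^1+\tfrac{\gamma\ebar}{2}\norm{\what^0}_0^2-f^\star\big)$, and $\gamma\ebar/2<\beta_1$ by Remark~\ref{rem:relation}.
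\end{remark}

\subsection{Larger Stepsizes}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Inequalities \eqref{eq:budget} and \eqref{eq:sum} were derived without \eqref{eq:condition}. Put $r\triangleq\sqrt{\ebar}$, so that $r<1$ by \eqref{eq:large}. By \eqref{eq:dual} and \eqref{eq:w}, $\norm{g}^2_{H^{-1}}\ge\gamma\norm{w}_P^2=\gamma\norm{\what+e}_P^2$. Minkowski's inequality and \eqref{eq:budget} then give
\[
\sqrt{G/\gamma}\ge\sqrt W-\Big(\sum_{k=0}^K\norm{e^k}_k^2\Big)^{1/2}\ge(1-r)\sqrt W.
\]
Since $\gamma\sigma_p+r^2-1>0$, the last term of \eqref{eq:sum} is at most $(\gamma\sigma_p+r^2-1)G/(1-r)^2=(1-\theta)G$. Hence $\theta G\le2(f^0-f^\star)$, and $\sum_{k=0}^K\norm{g^k}^2\le\Lambda G$ completes the proof.
\end{proof}

\begin{remark}[Other Lyapunov weights]
The proof of \cite[Lemma~3]{Tian22} passes through an implicit sufficient condition, namely positivity of certain coefficients $\alpha_0,\dots,\alpha_{\bar d}$, before specializing to the weights in Remark~\ref{rem:relation}. Our results cover this condition too. Put $t\triangleq2\beta_1/\gamma-1+\gamma\sigma_p$. The use of Young's inequality there, with parameter $\rho>0$, requires $t\ge0$. The inequalities $\alpha_0>0$ and $\sum_{d\ge1}\alpha_d>0$ read
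\[
t(1+\rho)<1,\qquad\gamma\sigma_p<1+t-\ebar\,(1+t+t/\rho).
\]
The first implies $t<1$ and $1+t+t/\rho\ge1/(1-t)$. The second then gives $\gamma\sigma_p<2-(1-t)-\ebar/(1-t)\le2-2\sqrt{\ebar}$, which is \eqref{eq:large}.
\end{remark}

\end{document}
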